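\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\PL}{\mathit{PL}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\NN}{\mathbb{N}}

\title{The $\exists^*\forall^*$ Decision Problem for First-Order\\
Conditional Logic with Nonrigid Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the first-order subjective conditional logic of Friedman, Halpern, and Koller, a constant may name different individuals in different worlds. We ask whether the classical decidability of $\exists^*\forall^*$ sentences survives in this logic, for vocabularies of predicates and such constants. The answer depends on the semantics. For qualitative \emph{plausibility structures} and for \emph{$\epsilon$-semantics}, satisfiability of $\exists^*\forall^*$ sentences with equality is decidable but not elementary: it is TOWER-complete. It is NEXPTIME-complete if equality is dropped or the domain must be infinite, and undecidable if the domain must be finite. For these two semantics we also find all the decidable quantifier prefixes. They are $\exists^*\forall^*$ and $\exists^*\forall\exists$ with equality, and $\exists^*\forall^*$ and $\exists^*\forall\exists^*$ without it. For possibility measures, preference orders, and $\kappa$-rankings, satisfiability is undecidable already for universal sentences with unary predicates, one constant, and no equality. We determine its exact degree in each case.
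\end{abstract}

\section{Introduction}\label{sec:intro}

A default knowledge base typically consists of general rules and of statements about named individuals. In the subjective conditional logic of \citet{FHK}, henceforth FHK, a small example is
\begin{equation}\label{eq:tweety}
\forall x(\mathit{Bird}(x)\to \mathit{Fly}(x))\ \land\
(\true\to \mathit{Bird}(\mathit{Tweety})\land\neg \mathit{Fly}(\mathit{Tweety})).
\end{equation}
Here $\varphi\to\psi$ is read ``if $\varphi$, then typically $\psi$''. FHK point out that (\ref{eq:tweety}) need not lead to absurdity, provided that the name \emph{Tweety} is \emph{nonrigid}: its bearer may vary from world to world. The same device gives a very short form of the lottery paradox. If $c$ names the winner, then
\begin{equation}\label{eq:lottery}
\forall x(\true\to c\ne x)\ \land\ \neg(\true\to\false)
\end{equation}
says that each individual is expected to lose, and that our expectations are consistent.

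Both sentences are universal. More generally, asking whether a finite set of universal sentences entails another one amounts to asking whether an $\exists^*\forall^*$ sentence is unsatisfiable. In classical logic without function symbols, these sentences form the Bernays--Sch\"onfinkel--Ramsey class. That class is decidable, because one can discard every individual that is neither named nor an existential witness. The argument is of no use here. Indeed, (\ref{eq:lottery}) has only infinite models. Can satisfiability be decided nonetheless?

FHK compare several semantics, and argue from the lottery paradox for two of them, plausibility structures and $\epsilon$-semantics. They do not take up decidable fragments. We show that, among the semantics they compare, these are exactly the two for which the answer is yes. The complexity of $\exists^*\forall^*$ satisfiability, for vocabularies of predicates and nonrigid constants, is as follows.
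\begin{center}
\begin{tabular}{ll}
\hline
Plausibility structures, $\epsilon$-semantics & TOWER-complete\\
\quad without equality, or over infinite domains & NEXPTIME-complete\\
\quad over finite domains & undecidable\\
Possibility structures, preferential structures & $\Pi^0_1$-complete\\
$\kappa$-rankings & $\Sigma^1_1$-complete\\
Well-founded preferential structures & $\Sigma^1_2$-complete\\
\hline
\end{tabular}
\end{center}
The table remains correct if conditionals may contain classical subformulas that have quantifiers but no alternation. This larger class includes FHK's own lottery and crooked lottery.

The first line has the following explanation. Suppose that $\varphi(c)$ is possible. In a finite domain it follows that $\varphi(a)$ is possible for some fixed individual $a$, so the constant acts as a hidden existential quantifier. In the last three lines of the table it does so in every domain. Under plausibility or $\epsilon$-semantics, however, a constant can escape every fixed individual of an infinite domain. We use this to reduce satisfiability over infinite domains to the question of whether a classical $\exists^*\forall^*$ sentence has an infinite model. It then follows from Ramsey's theorem that a sentence with a large enough finite model has an infinite one. The hard sentences are those whose models all lie below the Ramsey bound. Their hidden quantifiers still work, and they have room to describe computations of tower length. Thus the combinatorial theorem that \citet{Ramsey} proved in order to study this class, and that classical satisfiability does not need, governs the complexity of its conditional version.

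For these two semantics we go on to classify all quantifier prefixes. Classically, the maximal decidable prefix classes besides $\exists^*\forall^*$ are $\exists^*\forall\exists^*$ with equality and $\exists^*\forall\forall\exists^*$ without it \citep{BGG}. In conditional logic they shrink to $\exists^*\forall\exists$ and $\exists^*\forall\exists^*$, respectively.

The closest earlier results concern other semantics. \citet{Kripke} showed that monadic modal logic is undecidable, and \citet{Fitting} showed that nonrigid constants with predicate abstraction make S5 undecidable even without quantifiers. Our lower bounds build on both ideas. Decidable fragments of first-order modal logic are usually obtained by allowing only one free variable under a modality, an approach extended to nonrigid constants by \citet{AHKMW}, or by tying quantifiers to modalities \citep{PRW}. Our class is subject to neither restriction. For conditional logic, \citet{KWW} recently proved that the full first-order logic of Stalnaker's selection functions is not arithmetical. For the last two lines of the table we borrow their way of transferring well-foundedness from worlds to individuals. We know of no earlier decidability theorem or classification for the prefix classes of FHK's logic.

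Section~\ref{sec:logic} reviews the logic, and Section~\ref{sec:ground} reduces satisfiability to a condition on ground conditionals. Section~\ref{sec:ramsey} treats $\exists^*\forall^*$ sentences under plausibility and $\epsilon$-semantics. Sections~\ref{sec:prefix} and~\ref{sec:other} deal with the other prefixes and the other semantics, and Section~\ref{sec:disc} lists some open questions. The longer proofs are in the appendix.

\section{Subjective conditional logic}\label{sec:logic}

Throughout, a vocabulary consists of finitely many predicate symbols of positive arity and finitely many constants. The input sentence determines the vocabulary. There are no other function symbols, and equality is allowed unless we say otherwise. Formulas are built using $\true$, $\false$, $\neg$, $\land$, $\lor$, material implication $\Rightarrow$, the quantifiers, and the conditional $\to$. A formula is \emph{classical} if it does not contain $\to$, and \emph{relational} if it is classical and has no constants.

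A \emph{(qualitative) plausibility structure} is a tuple $\PL=(D,W,\Pl,\pi)$. Here $D$ is a nonempty domain, $W$ is a set of worlds, and $\pi(w)$ is a classical structure with universe $D$ for each $w\in W$. The value of a constant may depend on $w$. The value of a variable does not, so we use elements of $D$ as parameters in formulas. We write $\den{\varphi}$ for the set of worlds satisfying $\varphi$, and call such sets \emph{definable}. The map $\Pl$ is defined on an algebra containing the definable sets. It takes values in a partial order with least element $\bot=\Pl(\emptyset)$ and greatest element $\top=\Pl(W)$, which may coincide. It satisfies three conditions.
\begin{itemize}
\item[A1.] $X\subseteq Y$ implies $\Pl(X)\le\Pl(Y)$.
\item[A2.] For pairwise disjoint $X,Y,Z$, the inequalities $\Pl(X\cup Y)>\Pl(Z)$ and $\Pl(X\cup Z)>\Pl(Y)$ imply $\Pl(X)>\Pl(Y\cup Z)$.
\item[A3.] The union of two \emph{null} sets, that is, sets of plausibility $\bot$, is null.
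\end{itemize}
The conditional $\varphi\to\psi$ holds if $\den{\varphi}$ is null or $\Pl(\den{\varphi\land\psi})>\Pl(\den{\varphi\land\neg\psi})$. Its truth value is the same at all worlds. A \emph{model} of a sentence is a structure in which the sentence is true at some world. The size of a model is the size of its domain. We write $N\varphi$ for $\neg\varphi\to\false$, which says that $\den{\neg\varphi}$ is null. We write $\Diamond\varphi$ for $\neg(\varphi\to\false)$, which says that $\den{\varphi}$ is not null.

The other approaches replace $\Pl$ by a different kind of measure on $W$.
\begin{itemize}
\item A \emph{PPD structure}, which formalizes $\epsilon$-semantics, has a sequence of probability measures $\Pr_n$. The conditional holds if $\lim_n\Pr_n(\den{\psi}\mid\den{\varphi})=1$. Conditioning on a set of probability $0$ is taken to give $1$.
\item A \emph{possibility structure} gives each world a value in $[0,1]$. The plausibility of a set is the supremum of its values, and that of $W$ is $1$.
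\item A \emph{$\kappa$-structure} gives each world a rank in $\NN\cup\{\infty\}$, with some world of rank $0$. The rank of a set is the least rank in it. Lower ranks are more plausible, and the null sets are those of rank $\infty$.
\item A \emph{preferential structure} has a strict partial order $\prec$. The conditional holds if for each $\varphi$-world $w$ there is a $(\varphi\land\psi)$-world $w'\preceq w$ with no $(\varphi\land\neg\psi)$-world below it. If $\prec$ is \emph{well founded}, this says that all minimal $\varphi$-worlds satisfy $\psi$.
\end{itemize}
We use two results of \citet{FH}. First, each of these structures satisfies the same conditionals as some plausibility structure with the same worlds. Second, plausibility structures obey the rules of \citet{KLM}. That is, $\varphi\to\varphi$ holds (REF); an antecedent may be replaced by an equivalent one (LLE); a consequent may be weakened (RW); consequents of a common antecedent may be conjoined (AND); antecedents of a common consequent may be disjoined (OR); and $\varphi\to\psi$ and $\varphi\to\chi$ yield $\varphi\land\psi\to\chi$ (CM). We use no completeness theorem for conditional logic.

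Call a structure \emph{plain} if $W$ is countable and $\varphi\to\psi$ holds exactly when $\den{\varphi}\subseteq\den{\psi}$. A plain structure can be realized in every one of the approaches, by a fixed probability measure of full support, a constant possibility or rank, or the empty order.

Call a structure \emph{Barcan} if no definable non-null set is covered by definable null sets. This is a definable version of FHK's condition A3$^*$. Possibility structures, $\kappa$-structures, and preferential structures are Barcan, since in each of them a definable set is null just when it avoids a fixed set of worlds. Every structure with a finite domain is also Barcan, by A1 and A3, since it has only finitely many definable sets. In general the property fails, just as the Barcan formula can fail in neighborhood semantics with constant domains \citep{AP}.

\begin{example}\label{ex:escape}
Let $D=W=\NN$, let $c$ denote $n$ in world $n$, and let $\Pr_n$ be concentrated on world $n$. This PPD structure satisfies $\Diamond\true\land\forall x\,N(c\ne x)$. So it satisfies (\ref{eq:lottery}), and it is not Barcan.
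\end{example}

We can now define the class that we study.

\begin{definition}
A \emph{matrix} is a formula built by Boolean connectives and $\to$ from atomic formulas and from formulas $\exists\bar v\,\chi$, where $\chi$ is classical and quantifier free. Quantifiers may occur only inside conditionals. The \emph{Ramsey class} consists of the sentences $\exists\bar z\,\forall\bar x\,\theta$ in which $\theta$ is a matrix.
\end{definition}

Conditionals may be nested and negated at will. For example, FHK's lottery can be written as $\forall x((\true\to\neg\mathit{Winner}(x))\land(\true\to\exists v\,\mathit{Winner}(v)))$, which is in the Ramsey class. We reserve the words \emph{prenex} and \emph{universal} for sentences whose matrix is quantifier free.

\section{Ground systems}\label{sec:ground}

In this section we fix a sentence $\sigma=\exists\bar z\,\forall\bar x\,\exists\bar y\,\theta$, where $\theta$ is a matrix, $\bar x$ has length $k\ge1$, and $\bar z$ and $\bar y$ may be empty.

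We first remove nesting. A \emph{label} $t$ assigns a truth value to each conditional subformula of $\theta$. For a subformula $\varphi$, let $\varphi^t$ be the result of replacing its outermost conditionals by their values under $t$. Each conditional subformula $\varphi\to\psi$ gives a \emph{schema} $\varphi^t\to\psi^t$ of $t$. The schema is \emph{positive} if $t$ makes $\varphi\to\psi$ true, and \emph{negative} otherwise. Since conditionals have the same value at all worlds, induction on nesting depth shows that $t$ gives the correct values iff its positive schemas hold and its negative schemas fail. Hence $\theta$ is true at a world iff this happens for some $t$ such that $\theta^t$ is true at that world. Note that $\theta^t$ is classical and quantifier free.

A \emph{choice} on a nonempty set $D$ consists of values $\bar p$ for $\bar z$, a function $f:D^k\to D^{|\bar y|}$, and a label $t_{\bar a}$ for each $\bar a\in D^k$. For each $\bar a$, substitute $\bar p,\bar a,f(\bar a)$ for $\bar z,\bar x,\bar y$ in $\theta^{t_{\bar a}}$ and in the schemas of $t_{\bar a}$. Let $A$, $\Delta$, and $\Gamma$ collect the resulting instances of the formulas $\theta^t$, the positive schemas, and the negative schemas, respectively. We regard $\Delta$ and $\Gamma$ as families indexed by a schema and a tuple. Then $\sigma$ has a model with domain $D$ iff, for some choice on $D$, some structure with domain $D$ makes $A$ true at one of its worlds, every member of $\Delta$ true, and every member of $\Gamma$ false.

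A \emph{world over $D$} is a classical structure whose universe \emph{contains} $D$. It is \emph{proper} if its universe is exactly $D$. A world \emph{verifies} $\varphi\to\psi$ if it satisfies $\varphi\land\psi$, and \emph{falsifies} it if it satisfies $\varphi\land\neg\psi$. It \emph{confirms} a set of conditionals if it verifies at least one of them and falsifies none. If $\gamma$ is $\varphi\to\psi$, we write $\gamma^-$ for $\varphi\to\neg\psi$.

\begin{definition}
A choice on $D$ is \emph{coherent} if
\begin{itemize}
\item[(i)] some proper world $u_0$ satisfies $A$, and
\item[(ii)] for every $\gamma\in\Gamma$ and every finite $\Delta'\subseteq\Delta$, some world over $D$ confirms $\Delta'\cup\{\gamma^-\}$.
\end{itemize}
It is \emph{properly coherent} if the worlds in (ii) can be taken to be proper.
\end{definition}

\begin{proposition}\label{pro:ground}
\leavevmode
\begin{itemize}
\item[(a)] If $\sigma$ has a model with domain $D$, then some choice on $D$ is properly coherent.
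\item[(b)] If $D$ is finite or countably infinite, a properly coherent choice on $D$ yields a model of $\sigma$ with domain $D$. If $\Gamma\ne\emptyset$, it yields a PPD model.
\item[(c)] If $D$ is countably infinite, every coherent choice on $D$ is properly coherent.
\end{itemize}
\end{proposition}

\begin{proof}
Parts (a) and (b) adapt the propositional consistency test of \citet{Adams} and \citet{GP}. Part (c) holds because a single instance of (ii) mentions only finitely many individuals. See the appendix.
\end{proof}

We admit improper worlds so that choices can be restricted. Suppose that a choice on $D$ is coherent. Let $D'\subseteq D$ be a nonempty set that contains $\bar p$ and the values of the constants in $u_0$, and is closed under $f$. Then \emph{the restriction of the choice to $D'$ is coherent}, since $A$ is quantifier free and every world over $D$ is a world over $D'$. Proper coherence has no such property. The gap between the two notions on finite sets is the source of the tower in our bounds.

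\begin{corollary}\label{cor:ppd}
If $\sigma$ has an infinite model, then it has a countably infinite one. Let $\sigma^+$ result from conjoining $\Diamond\true$ to $\theta$. Then $\sigma$ has an infinite PPD model, or a PPD model of a given finite size, iff $\sigma^+$ has a plausibility model of that kind.
\end{corollary}

\begin{proof}
For the first claim, apply (a), restrict to a suitable countably infinite set, and apply (c) and (b). For the second, note that every PPD structure satisfies $\Diamond\true$. Conversely, every coherent choice for $\sigma^+$ has $\true\to\false$ in $\Gamma$, so the first claim, (a), and (b) give a PPD model.
\end{proof}

It therefore suffices to prove upper bounds for plausibility structures.

\section{Deciding the Ramsey class}\label{sec:ramsey}

Let $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$. The class TOWER consists of the problems decidable in time $\tow(e(n))$ for some elementary function $e$. Hardness for it is defined by elementary many-one reductions, and no TOWER-hard problem has an elementary algorithm \citep{Schmitz}.

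\begin{theorem}\label{thm:upper}
The following hold for the Ramsey class, over plausibility structures and over PPD structures.
\begin{itemize}
\item[(a)] There is a constant $C$ such that every sentence of length $n$ that has a model of size at least $\tow(Cn^2)$ has an infinite model.
\item[(b)] Deciding whether a sentence has an infinite model is NEXPTIME-complete.
\item[(c)] Satisfiability of sentences without equality is NEXPTIME-complete.
\item[(d)] Satisfiability is in TOWER.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (ii) quantifies over finite sets of unbounded size. We replace it by a ranking of the conditionals together with one world for each conditional. We then describe all of this by a single relational $\exists^*\forall^*$ sentence, to which Ramsey's analysis applies. The appendix gives the construction.
\end{proof}

To show that a tower is unavoidable, we use the constant to simulate existential quantifiers. A relational sentence is in \emph{normal form} if it is
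\[
\tau\;=\;\forall\bar x\,\chi\ \land\ \bigwedge_{S\in\mathcal S}\forall x_1\ldots\forall x_{r-1}\exists x_r\,S(x_1,\ldots,x_r),
\]
where $\chi$ is quantifier free, $\mathcal S$ is a set of predicates, and $r$ is the arity of $S$. Given a relational sentence $Q_1x_1\ldots Q_mx_m\,\chi_0$, put a new $i$-ary predicate $S_i$ in $\mathcal S$ for each existential $Q_i$, and let $\chi$ be $(\bigwedge_iS_i(x_1,\ldots,x_i))\Rightarrow\chi_0$. The models of the given sentence are exactly the reducts of the models of this normal form.

For each $r$-ary predicate $R$, take unary predicates $R_1,\ldots,R_r$. As in \citet{Kripke}, put
\[
R^\circ(x_1,\ldots,x_r)\;=\;\Diamond(R_1(x_1)\land\cdots\land R_r(x_r)).
\]
Let $\chi^\circ$ result from replacing each $R$ in $\chi$ by $R^\circ$, leaving equations alone. Define
\[
\tau^\circ\;=\;\forall\bar x\,\chi^\circ\ \land\ \bigwedge_{S\in\mathcal S}\forall x_1\ldots\forall x_{r-1}\,\Diamond(S_1(x_1)\land\cdots\land S_{r-1}(x_{r-1})\land S_r(c)).
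\]
Once its quantifiers are moved to the front, $\tau^\circ$ is a universal sentence with unary predicates and one constant.

A structure $\PL$ determines a classical structure $M(\PL)$ on its domain, in which $R$ is defined by $R^\circ$. Conversely, a countable classical structure $M$ determines a plain structure $\PL(M)$ on the same domain. For each fact $R(a_1,\ldots,a_r)$ of $M$, it has a world in which each $R_i$ is $\{a_i\}$, the other predicates are empty, and $c$ denotes $a_r$. It has one more world in which all predicates are empty. Then $M(\PL(M))=M$.

\begin{lemma}\label{lem:translate}
Let $\tau$ be in normal form.
\begin{itemize}
\item[(a)] If $M$ is a finite or countably infinite model of $\tau$, then $\PL(M)$ is a model of $\tau^\circ$.
\item[(b)] If $\PL$ is a model of $\tau^\circ$, then $M(\PL)\models\forall\bar x\,\chi$. If $\PL$ is also Barcan, then $M(\PL)\models\tau$.
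\end{itemize}
\end{lemma}

\begin{proof}
For (a), the first conjunct holds because $M(\PL(M))=M$. The conjunct for $S$ is witnessed at $\bar a$ by the world of any fact $S(\bar a,b)$. The first claim of (b) is immediate. For the second, fix $S$ and $\bar a$. The non-null set $\den{S_1(a_1)\land\cdots\land S_r(c)}$ is covered by the sets $\den{S_1(a_1)\land\cdots\land S_r(b)}$ for $b\in D$. One of these is therefore non-null, so $S^\circ(\bar a,b)$ holds for some $b$.
\end{proof}

The universal part of $\tau$ transfers in every structure. So if that part forces the domain to be finite, then the structure is Barcan, and the rest of $\tau$ transfers too.

\begin{theorem}\label{thm:lower}
Over plausibility structures and over PPD structures, satisfiability for the Ramsey class is TOWER-complete, and satisfiability in a finite domain is undecidable. Both claims hold already for universal sentences with equality, unary predicates, and one constant.
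\end{theorem}

\begin{proof}
We combine Lemma~\ref{lem:translate} with short universal sentences that have models of tower size but no infinite models. See the appendix.
\end{proof}

\section{Other quantifier prefixes}\label{sec:prefix}

We now consider prenex sentences with an arbitrary prefix.

\begin{theorem}\label{thm:prefix}
Over plausibility structures and over PPD structures, satisfiability of prenex sentences is decidable for the classes
\begin{itemize}
\item[(a)] $\exists^*\forall^*$ and $\exists^*\forall\exists$, if equality is allowed;
\item[(b)] $\exists^*\forall^*$ and $\exists^*\forall\exists^*$, if it is not.
\end{itemize}
In each case it is undecidable for every prefix outside the two classes, even with only unary predicates and one constant.
\end{theorem}

\begin{proof}
With one universal quantifier, proper coherence can be expressed in monadic second-order logic, and Rabin's theorem applies. Undecidability reduces to the prefixes $\forall\exists\forall$, $\forall\forall\exists$, and, with equality, $\forall\exists\exists$. See the appendix.
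\end{proof}

The last of these cases shows another use of a nonrigid constant. A classical $\forall\exists\exists$ sentence cannot force its two Skolem functions to commute. In conditional logic, the event $c=a$ serves as a name for $a$, and such events can be copied from one individual to another. This is enough to build a grid.

\section{Other approaches}\label{sec:other}

In the remaining approaches every structure is Barcan. As a result, universal sentences are as hard as the whole language.

\begin{theorem}\label{thm:other}
Satisfiability of universal sentences with unary predicates, one constant, and no equality is
\begin{itemize}
\item[(a)] $\Pi^0_1$-complete over possibility structures and over preferential structures;
\item[(b)] $\Sigma^1_1$-complete over $\kappa$-structures;
\item[(c)] $\Sigma^1_2$-complete over well-founded preferential structures.
\end{itemize}
The upper bounds hold for arbitrary sentences.
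\end{theorem}

\begin{proof}
Hardness in (a) follows from Lemma~\ref{lem:translate}. For (b) and (c) we add universal sentences that make given relations well founded. See the appendix.
\end{proof}

If binary predicates are allowed, then two quantifiers suffice for undecidability.

\begin{proposition}\label{pro:two}
In each of the four classes of Theorem~\ref{thm:other}, satisfiability is undecidable for prenex $\forall\forall$ sentences with one constant and no equality.
\end{proposition}

\begin{proof}
Satisfiability of relational sentences $\forall x\exists u\forall y\,\chi(x,u,y)$ with unary and binary predicates and no equality is undecidable \citep{KMW}. Let $G$ be a new unary predicate. Let $\alpha$ range over the atoms $P(x)$ and $R(x,y)$ for the predicates of $\chi$, and consider
\[
\forall x\forall y\Big(\bigwedge_\alpha(N\alpha\lor N\neg\alpha)\ \land\ \Diamond G(x)\ \land\ N(G(x)\Rightarrow\chi(x,c,y))\Big).
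\]
A countable classical model $M$ with Skolem function $f$ gives a plain model of this sentence. Its worlds are the expansions of $M$ by $G=\{a\}$ and $c=f(a)$, one for each $a$.

Conversely, take a Barcan model, and define $M$ by making a ground atom $\alpha$ true iff $N\alpha$ holds. Each ground atom deviates from $M$ only on a null set. Given $a$, some world of $\den{G(a)}$ avoids all these sets, as well as the null sets $\den{G(a)\land\neg\chi(a,c,b)}$. The value of $c$ in that world witnesses $\exists u\forall y\,\chi(a,u,y)$ in $M$.
\end{proof}

\section{Discussion}\label{sec:disc}

FHK's case for plausibility and $\epsilon$-semantics rests on the conclusions that the other approaches force on us. Our results add a computational reason. Under these two semantics one can decide entailment between finite sets of universally quantified defaults with nonrigid names, as long as antecedents and consequents are Boolean combinations of existential classical formulas. The property that separates the approaches here is the Barcan property, which is not the same as the failure to model a lottery. FHK show that possibility structures can model the basic lottery, and yet their universal fragment is undecidable.

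Several questions remain. We have not found the exact complexity for a fixed number of universal quantifiers. For the approaches of Section~\ref{sec:other}, we have not classified the prefixes with a single universal quantifier. Our translation $\tau^\circ$ uses negated conditionals and Boolean combinations under universal quantifiers, so it gives no lower bound for knowledge bases that are simply lists of defaults. Finally, we have not considered function symbols, or FHK's statistical conditionals.

\appendix
\section{Proofs}

\subsection*{Proof of Proposition~\ref{pro:ground}}

We begin with the usual construction of a ranking by successive confirmation.

\begin{lemma}\label{lem:stack}
Suppose that a choice on $D$ is coherent, $\gamma\in\Gamma$, and $\Delta'\subseteq\Delta$ is finite. Then there is a sequence $u_1,\ldots,u_m$ of worlds over $D$ with the following properties. Some $u_j$ satisfies the antecedent of $\gamma$. For each $\delta\in\Delta'\cup\{\gamma^-\}$, the first $u_j$ that satisfies the antecedent of $\delta$, if there is one, verifies $\delta$. If the choice is properly coherent, then the worlds can be taken to be proper.
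\end{lemma}

\begin{proof}
Having chosen $u_1,\ldots,u_{j-1}$, let $\Delta_j$ consist of the members of $\Delta'$ whose antecedents are false in all of these worlds. Choose $u_j$ to confirm $\Delta_j\cup\{\gamma^-\}$, and stop if it verifies $\gamma^-$. Otherwise $u_j$ verifies a member of $\Delta_j$, so $\Delta_{j+1}$ is a proper subset of $\Delta_j$. Hence the process stops. If $u_j$ is the first world to satisfy the antecedent of $\delta$, then $\delta\in\Delta_j\cup\{\gamma^-\}$. So $u_j$ does not falsify $\delta$, and therefore verifies it.
\end{proof}

(a) Take a model of $\sigma$ and a world at which $\sigma$ is true. The witnesses at that world and the correct labels give a choice for which (i) holds, the members of $\Delta$ are true, and the members of $\Gamma$ are false. Let $\gamma=(\varphi\to\psi)\in\Gamma$, and let $\Delta'=\{\varphi_i\to\psi_i:i\in I\}\subseteq\Delta$ be finite. Suppose that no $\pi(w)$ confirms $\Delta'\cup\{\gamma^-\}$. Put
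\[
\alpha=\varphi\lor\bigvee_{i}\varphi_i,\qquad \beta=\bigwedge_i(\varphi_i\Rightarrow\psi_i).
\]
By RW we have $\varphi_i\to(\varphi_i\Rightarrow\psi_i)$. By REF and RW we have $\alpha\land\neg\varphi_i\to(\varphi_i\Rightarrow\psi_i)$. So OR and LLE give $\alpha\to(\varphi_i\Rightarrow\psi_i)$, and then REF and AND give $\alpha\to\alpha\land\beta$.

A world of the model that satisfies $\alpha\land\beta$ must falsify $\gamma^-$, since otherwise it would confirm $\Delta'\cup\{\gamma^-\}$. Thus $\den{\alpha\land\beta}=\den{\alpha\land\beta\land\varphi\land\psi}$. The truth of a conditional depends only on the sets involved, so RW gives $\alpha\to\varphi$ and $\alpha\to\psi$. By CM and LLE we get $\varphi\to\psi$, a contradiction.

(b) If $\Gamma=\emptyset$, take the single world $u_0$ and let $\top=\bot$. Then every conditional holds, as required.

Otherwise, write $\Delta$ as the union of an increasing sequence of finite sets $\Delta^n$. Let $\gamma_0,\gamma_1,\ldots$ list each member of $\Gamma$ infinitely often. For each $n$, apply Lemma~\ref{lem:stack} to $\gamma_n$ and $\Delta^n$ to get proper worlds $u^n_1,\ldots,u^n_{m_n}$. Let $W$ consist of $u_0$ and separate copies of all the $u^n_j$. Let $\Pr_n$ be concentrated on the $n$th sequence, with $\Pr_n(u^n_j)$ proportional to $(n+2)^{-j}$.

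If a formula holds somewhere in the $n$th sequence, then conditional on that formula, the first world satisfying it has probability at least $1-1/(n+2)$. So the conditional probability attached to each member of $\Delta$ tends to $1$. The one attached to $\gamma\in\Gamma$ is at most $1/(n+2)$ whenever $\gamma_n=\gamma$, so it does not tend to $1$. Hence $\sigma$ is true at $u_0$.

(c) Suppose that a world $u$ over $D$ confirms a finite set of conditionals. Pass to a countable elementary substructure of $u$ that contains $D$. There is a bijection from its universe to $D$ that fixes the finitely many parameters of these conditionals. Transporting the structure along this bijection gives a proper world that confirms the same set. \qed

\medskip
For sentences without equality we need one more operation on choices.

\begin{lemma}\label{lem:pull}
Suppose that $\sigma$ does not contain equality, and that $(\bar p,f,t)$ is a properly coherent choice on $D$. Let $h:D'\to D$ be a map whose range contains the values of the constants in $u_0$. Let $(\bar p',f',t')$ be a choice on $D'$ such that $h(\bar p')=\bar p$, $h(f'(\bar a))=f(h(\bar a))$, and $t'_{\bar a}=t_{h(\bar a)}$ for all $\bar a$. Then this choice is coherent.
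\end{lemma}

\begin{proof}
Let $g$ be a map into the universe of a classical structure $u$ whose range contains the values of the constants. Pull the predicates back along $g$, and interpret each constant by a preimage of its value. A quantifier-free formula without equality then holds of $\bar a$ iff it holds of $g(\bar a)$ in $u$. If $g$ is onto, the same is true of all classical formulas without equality.

For (i), pull $u_0$ back along $h$. For (ii), the image under $h$ of the set to be confirmed is confirmed by some proper world $u$. Pull $u$ back along the surjection from the disjoint union $D'\sqcup D$ to $D$ that is $h$ on $D'$ and the identity on $D$. The result is a world over $D'$ that confirms the set.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Let $\sigma=\exists\bar z\,\forall\bar x\,\theta$ be in the Ramsey class and have length $n$. By adding a dummy variable, we may assume that $k=|\bar x|\ge1$. A \emph{certificate} on $D$ consists of a choice on $D$, a proper world satisfying $A$, and, for each $\gamma\in\Gamma$,
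\begin{itemize}
\item a total preorder $\le_\gamma$ on $\Delta\cup\{\gamma^-\}$, and
\item for each $\delta\le_\gamma\gamma^-$, a world $u_{\gamma,\delta}$ over $D$ that verifies $\delta$ and falsifies no $\delta'$ with $\delta\le_\gamma\delta'$.
\end{itemize}

\begin{lemma}\label{lem:cert}
The choice in a certificate is coherent. Every coherent choice on a finite set extends to a certificate.
\end{lemma}

\begin{proof}
Given a certificate, $\gamma\in\Gamma$, and a finite $\Delta'\subseteq\Delta$, let $\delta$ be $\le_\gamma$-least in $\Delta'\cup\{\gamma^-\}$. Then $u_{\gamma,\delta}$ confirms this set.

Conversely, if $D$ is finite then so is $\Delta$. For each $\gamma$, apply Lemma~\ref{lem:stack} to all of $\Delta$. Let the rank of $\delta$ be the index of the first world that satisfies its antecedent, or $\infty$ if there is none. Order the conditionals by rank. Since $\gamma^-$ has finite rank, each $\delta\le_\gamma\gamma^-$ has a finite rank $j$, and we take $u_{\gamma,\delta}=u_j$. This world verifies the conditionals of rank $j$ and satisfies no antecedent of higher rank.
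\end{proof}

\begin{lemma}\label{lem:encode}
In time $2^{O(n^2)}$ one can compute a relational $\exists^*\forall^*$ sentence $\sigma^*$ that has a model with universe $D$ iff there is a certificate on $D$. The number of variables in $\sigma^*$ and the arities of its predicates are $O(n^2)$.
\end{lemma}

\begin{proof}
We first describe worlds over $D$ by relations on $D$. Let $\Xi$ consist of the formulas $\varphi\land\psi$ and $\varphi\Rightarrow\psi$, where $\varphi\to\psi$ is either a positive schema or $g^-$ for a negative schema $g$. All that a certificate requires of a world $u_{\gamma,\delta}$ is that it satisfy certain instances $\xi(\bar p,\bar b)$ with $\xi\in\Xi$. Each $\xi$ is a Boolean combination of existential formulas. So it can be written as
\[
\exists\bar v\,\forall\bar w\,\xi_0(\bar z,\bar x,\bar v,\bar w),
\]
where $\xi_0$ is quantifier free and the whole formula has length $O(n)$.

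Let $H$ consist of a symbol $0$, the constants, and a symbol $h_{\xi,v}$ for each $\xi\in\Xi$ and each variable $v$ in its block $\bar v$. Then $|H|=2^{O(n)}$. A \emph{table} is an interpretation on the set $H\times D^k$ of the predicates and of a binary relation $\approx$, such that
\begin{itemize}
\item $\approx$ is an equivalence relation and a congruence for the predicates;
\item $(0,\bar a)\approx(0,\bar b)$ iff $a_1=b_1$;
\item $(c,\bar a)\approx(c,\bar b)$ for every constant $c$ and all $\bar a,\bar b$.
\end{itemize}
The quotient of a table by $\approx$ is a world over $D$, if we identify $a\in D$ with the class of $(0,(a,\ldots,a))$ and let $c$ denote the class of the pairs $(c,\bar a)$. The table \emph{attests} $\xi(\bar p,\bar b)$ if this world satisfies $\forall\bar w\,\xi_0(\bar p,\bar b,\bar v,\bar w)$ when each $v$ denotes the class of $(h_{\xi,v},\bar b)$. An attested formula is thus true in the quotient.

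Conversely, let $u$ be a world over $D$. Map $H\times D^k$ into $u$ as follows. Send $(0,\bar b)$ to $b_1$, and $(c,\bar b)$ to the value of $c$. If $u$ satisfies $\xi(\bar p,\bar b)$, send the pairs $(h_{\xi,v},\bar b)$ to a tuple of witnesses for $\bar v$; otherwise send them to $b_1$. Pull back the predicates and equality along this map. Universal formulas are preserved in substructures, so the resulting table attests every instance that is true in $u$. We may therefore replace the worlds $u_{\gamma,\delta}$ in a certificate by tables that attest the required instances.

The sentence $\sigma^*$ existentially quantifies $\bar z$ and one variable for each constant, which stands for the value of that constant in the proper world. Let $g$ range over the negative schemas, and let $d$ and $d'$ range over the positive schemas and $g^-$. The predicates of $\sigma^*$ are as follows.
\begin{itemize}
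\item The predicates of $\sigma$ describe the proper world.
\item For each label $t$, a predicate $T_t(\bar a)$ says that $t_{\bar a}=t$.
\item A predicate $L_{g,d,d'}(\bar a,\bar b,\bar b')$ says that $d(\bar b)\le_{g(\bar a)}d'(\bar b')$.
\item For each $r$-ary predicate $R$, including $\approx$, and each $\bar h\in H^r$, a predicate
\[
U_{g,d,R,\bar h}(\bar a,\bar b,\bar e_1,\ldots,\bar e_r)
\]
says that $R((h_1,\bar e_1),\ldots,(h_r,\bar e_r))$ holds in the table for $g(\bar a)$ and $d(\bar b)$.
\end{itemize}
An instance at $\bar b$ of a schema of $t$ belongs to $\Delta$ or $\Gamma$ iff $T_t(\bar b)$ holds. For $\gamma=g(\bar a)$, the instance $g^-(\bar b)$ is $\gamma^-$ iff $\bar b=\bar a$. These are quantifier-free conditions, and we use them as guards.

The body of $\sigma^*$ says that each tuple has exactly one label $t$ and satisfies $\theta^t$; that each $\le_\gamma$ is a total preorder; that the predicates $U$ define a table for each $\delta\le_\gamma\gamma^-$; and that this table attests the required instances. Each of these conditions is universal. A universal quantifier over $H\times D^k$ is written as a conjunction over $H$ and $k$ universal quantifiers over $D$. Each condition uses $O(n)$ such quantifiers, and different conjuncts can share variables. This gives the stated bounds.
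\end{proof}

The next lemma is essentially due to \citet{Ramsey}. We include its proof in the form that we need. Let $\tau=\exists z_1\ldots\exists z_p\forall y_1\ldots\forall y_m\,\chi$ be relational, with $\chi$ quantifier free and with $s$ predicates, each of arity at most $m$. A model of $\tau$ is \emph{homogeneous} if its universe is $P\sqcup\{1,\ldots,m\}$, where $P$ is the set of values of a tuple of witnesses, and every order-preserving partial injection of $\{1,\ldots,m\}$, extended by the identity on $P$, is a partial isomorphism. Put $q=2^{s(p+m)^m}$. Let $K$ be the least number such that every $q$-coloring of the $m$-subsets of a $K$-set is constant on the $m$-subsets of some $2m$-set.

\begin{lemma}\label{lem:ramsey}
If $\tau$ has a model of size at least $p+K$, then it has a homogeneous model. If it has a homogeneous model, then it has a countably infinite model.
\end{lemma}

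\begin{proof}
Order $K$ elements outside the witness set $P$, and color each increasing $m$-tuple of them by its atomic diagram over $P$. Take a monochromatic set $a_1<\cdots<a_{2m}$. Every subset of $\{a_1,\ldots,a_m\}$ is an initial segment of an $m$-subset of this set. So subsets of equal size have the same diagram over $P$, and $P\cup\{a_1,\ldots,a_m\}$ is a homogeneous model.

Given a homogeneous model, define a structure on $P\sqcup\NN$ as follows. Evaluate an atom by mapping its arguments from $\NN$ into $\{1,\ldots,m\}$ by an order-preserving injection. By homogeneity the injection does not matter. Any $m$ elements of $\NN$, together with $P$, form a copy of the given model. Hence $\tau$ holds.
\end{proof}

We now prove the theorem. By Corollary~\ref{cor:ppd}, it suffices to prove (a) and the upper bounds for plausibility structures. Apply Lemma~\ref{lem:ramsey} to $\sigma^*$, adding dummy variables if necessary. Here $m=O(n^2)$, and $q$ is doubly exponential in a polynomial in $n$. By \citet{ER}, $K$ is at most a tower of $O(m)$ twos with $q+m$ on top. So for a suitable $C$, the number $B=\tow(Cn^2)$ is at least $p+K$ and at least $n$.

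Suppose that $\sigma$ has a model of size at least $B$. By Proposition~\ref{pro:ground}(a) and restriction, there is a coherent choice on a set of size $B$. By Lemmas~\ref{lem:cert} and~\ref{lem:encode}, $\sigma^*$ has a model of size $B$. Hence it has a homogeneous model.

Suppose next that $\sigma^*$ has a homogeneous model. Then it has a countably infinite model, so there is a coherent choice on a countably infinite set. By parts (c) and (b) of Proposition~\ref{pro:ground}, $\sigma$ has an infinite model.

This proves (a). It also shows that $\sigma$ has an infinite model iff $\sigma^*$ has a homogeneous model. A homogeneous model has at most $p+m$ elements and at most $s(p+m)^m$ atomic facts. It can be guessed and checked in exponential time, which gives the upper bound in (b).

Suppose that $\sigma$ has no equality and has a model with finite domain $D$. Apply Lemma~\ref{lem:pull} to the projection $D\times\NN\to D$. This gives a coherent choice on a countably infinite set, and hence an infinite model. So the upper bound in (c) follows from (b).

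Satisfiability of relational $\exists^*\forall^*$ sentences without equality is NEXPTIME-hard \citep{Lewis}. Such a sentence has an infinite model if it has any model, and a classical model is a plain structure with one world. This gives the lower bounds in (b) and (c).

For (d), first test for an infinite model. If there is none, then by (a) every model has size less than $B$. For each such size, enumerate the choices and test them for proper coherence. This takes time elementary in $B$, and it is correct by Proposition~\ref{pro:ground}. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

The following sentences describe colorings of the shift graphs of \citet{EH}. The step that reduces the number of colors is that of \citet{CV}.

\begin{lemma}\label{lem:shift}
In time polynomial in $j$ one can compute a universal relational sentence $\beta_j$ with equality that has no infinite model, and has models of all sizes from $1$ to $\tow(j)$.
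\end{lemma}

\begin{proof}
Call a coloring of the increasing $i$-tuples of a linear order \emph{good} if $(a_1,\ldots,a_i)$ and $(a_2,\ldots,a_{i+1})$ have different colors whenever $a_1<\cdots<a_{i+1}$. Let $\beta_j$ say that $<$ is a linear order and that eight $(j+1)$-ary predicates form a good coloring. By Ramsey's theorem, $\beta_j$ has no infinite model.

A good coloring of $i$-tuples with $2^s$ colors yields a good coloring of $(i+1)$-tuples with $2s$ colors. Regard the old colors as strings of $s$ bits. Let $X$ and $Y$ be the colors of $(a_1,\ldots,a_i)$ and $(a_2,\ldots,a_{i+1})$, and let $l$ be the first position at which they differ. Give $(a_1,\ldots,a_{i+1})$ the color $(l,X_l)$. The next tuple $(a_2,\ldots,a_{i+2})$ gets a color of the form $(l',Y_{l'})$. This is a different color, since $X_l\ne Y_l$.

Let $q_0=8$ and $q_{i+1}=2^{q_i/2}$. By induction, $q_i\ge4\,\tow(i)+4$. An order with at most $q_j$ elements has a good coloring of $1$-tuples with $q_j$ colors. After $j$ steps we obtain a good coloring of $(j+1)$-tuples with $8$ colors.
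\end{proof}

Let $L$ be decided by a deterministic machine in time $\tow(e(|w|))$, where $e$ is elementary. We use the standard encoding behind Trakhtenbrot's theorem \citep[see][]{BGG}. From an input $w$ it computes, in polynomial time, a relational sentence $\tau_w$ that has a finite model iff the machine accepts $w$. In that case $\tau_w$ has a model of size polynomial in $|w|$ and the running time. Choose $j$, elementary in $|w|$, so that $\tow(j)$ exceeds this size. Put $\tau_w$ in normal form, and conjoin $\beta_j$, written in a disjoint vocabulary, to its universal part. Call the result $\tau$.

If $w\in L$, then $\tau$ has a finite model, so $\tau^\circ$ has a plain model. Conversely, let $\PL$ be any model of $\tau^\circ$. By Lemma~\ref{lem:translate}(b), $M(\PL)$ satisfies $\beta_j$, so the domain is finite. Hence $\PL$ is Barcan, and the same lemma shows that $M(\PL)$ is a finite model of $\tau_w$. Thus $w\in L$. The reduction is elementary, and together with Theorem~\ref{thm:upper}(d) it gives TOWER-completeness.

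Finally, Lemma~\ref{lem:translate} shows that any $\tau$ in normal form has a finite model iff $\tau^\circ$ does. So satisfiability in a finite domain is undecidable, by Trakhtenbrot's theorem. \qed

\subsection*{Proof of Theorem~\ref{thm:prefix}}

\paragraph{Decidability.}
Theorem~\ref{thm:upper} covers $\exists^*\forall^*$. So let $\sigma=\exists\bar z\,\forall x\,\exists y_1\ldots\exists y_j\,\theta$, where $j\ge1$ and $\theta$ is quantifier free. By Corollary~\ref{cor:ppd} we may work with plausibility structures. Write MSO for monadic second-order logic with a predicate for finiteness of sets. We construct an MSO sentence $\mu_\sigma$ that holds in $(D,f_1,\ldots,f_j)$ iff $f=(f_1,\ldots,f_j)$ is part of a properly coherent choice on $D$.

The sentence starts by quantifying over $\bar p$ and over a partition of $D$ according to labels. Let $\alpha_1,\ldots,\alpha_s$ be the atomic subformulas of $\theta$, and write $\alpha_i[a]$ for $\alpha_i(\bar p,a,f(a))$. A proper world matters only through the values of the constants and the sets $X_i=\{a:\alpha_i[a]\text{ is true}\}$. Given values for the constants, sets $X_1,\ldots,X_s$ come from a proper world iff two conditions hold:
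\begin{itemize}
\item If $\alpha_i$ is an equation, then $a\in X_i$ iff the two sides of $\alpha_i[a]$ have the same value.
\item If $\alpha_i[a]$ and $\alpha_{i'}[a']$ have the same predicate and their arguments have the same values, then $a\in X_i$ iff $a'\in X_{i'}$.
\end{itemize}
Both conditions are first order. A member of $\Gamma$ is given by a schema and an element. A finite subset of $\Delta$ is given by one finite set for each positive schema. In these terms, satisfying $A$ and confirming a set of conditionals are first-order conditions. So the definition of proper coherence translates directly into an MSO sentence $\mu_\sigma$.

By \citet{Rabin}, the monadic second-order theory of the tree $\NN^{<\omega}$, with the prefix order and the lexicographic order, is decidable. Finiteness is definable there: a set is finite iff each of its nonempty subsets has a lexicographically least and a lexicographically greatest element.

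Suppose that $\sigma$ has no equality. Let $T$ be the algebra of terms built by $f_1,\ldots,f_j$ from the variables $\bar z$, the constants, and one additional generator. If $T\models\mu_\sigma$, then $\sigma$ is satisfiable by Proposition~\ref{pro:ground}(b). Conversely, a model of $\sigma$ gives a properly coherent choice on its domain $D$. Take a homomorphism from $T$ to $(D,f_1,\ldots,f_j)$ that sends $\bar z$ to $\bar p$ and each constant to its value in $u_0$. By Lemma~\ref{lem:pull} and Proposition~\ref{pro:ground}(c), $T\models\mu_\sigma$. Since $T$ is a finite union of full $j$-ary trees, Rabin's theorem decides whether $T\models\mu_\sigma$.

Now allow equality, and let $j=1$. By Proposition~\ref{pro:ground} and Corollary~\ref{cor:ppd}, $\sigma$ is satisfiable iff $\mu_\sigma$ has a finite or countably infinite model $(D,f)$. This too reduces to Rabin's theorem, by a standard encoding. Each component of the graph of $f$ has at most one cycle. Deleting one edge from each cycle leaves an oriented forest. Embed its components as subtrees of $\NN^{<\omega}$, rooted at distinct children of the root. Four sets of nodes then determine the structure: the set $D$, the nodes whose edge to their parent is directed toward the parent, the tails of the deleted edges, and their heads. A tail is matched with the head that lies below the same child of the root. So a single formula defines $f$ from these sets. It remains to ask whether there are four sets that define a function on a nonempty set $D$ satisfying $\mu_\sigma$.

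\paragraph{Undecidability.}
A prefix outside $\exists^*\forall^*$ and $\exists^*\forall\exists^*$ contains $\forall\exists\forall$ or $\forall\forall\exists$ as a subsequence. A prefix outside $\exists^*\forall^*$ and $\exists^*\forall\exists$ contains one of these or $\forall\exists\exists$. Since we can add dummy quantifiers, it suffices to treat the first two prefixes without equality and the third with equality. In each reduction the models that we build are plain, and the converse holds for all plausibility structures. So the reductions apply to both semantics.

For $\forall\exists\forall$, take a relational sentence without equality that has this prefix, and replace each $R$ by $R^\circ$. The constructions $\PL(M)$ and $M(\PL)$ show that satisfiability is unchanged. The classical problem is undecidable \citep{KMW}.

For $\forall\forall\exists$, we use the theorem of \citet{Goldfarb} that satisfiability of relational $\forall\forall\exists$ sentences \emph{with} equality is undecidable. Add a new unary predicate $U$ to the vocabulary of such a sentence. Replace each $R$ by $R^\circ$, and each equation $x=y$ by
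\[
x\sim y\;=\;N\bigwedge_{R,i}(R_i(x)\Leftrightarrow R_i(y)),
\]
where $R$ ranges over all the predicates, including $U$. Given a countable classical model $M$, let $U$ hold of every element. In $\PL(M)$, the world of the fact $U(a)$ separates $a$ from all other elements. So $\sim$ is the identity there, and the new sentence holds. Conversely, in any plausibility structure, A1 and A3 imply that $\sim$ is an equivalence relation and a congruence for the relations $R^\circ$. So if $\PL$ satisfies the new sentence, then $M(\PL)/{\sim}$ satisfies the original one.

For $\forall\exists\exists$, we reduce from the undecidable problem of whether a finite set of Wang tiles can tile $\NN^2$ \citep{Berger}. Take a unary predicate for each tile. Let $\mathit{Tile}(x,y,z)$ say that each of $x,y,z$ has exactly one tile, that the tile of $y$ fits to the right of that of $x$, and that the tile of $z$ fits above that of $x$. With two more unary predicates $E$ and $V$, consider
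\[
\begin{split}
\forall x\exists y\exists z\,\big(&\mathit{Tile}(x,y,z)\ \land\ \Diamond(c=x)\ \land\ N(E(x)\Leftrightarrow c=y)\\
&\land\ N(V(x)\Leftrightarrow c=z)\ \land\ N(V(y)\Leftrightarrow E(z))\big).
\end{split}
\]
A tiling gives a plain model with $D=W=\NN^2$. In world $w$, the constant $c$ denotes $w$, the atom $E(a)$ holds iff $w=a+(1,0)$, and the atom $V(a)$ holds iff $w=a+(0,1)$. The tile predicates follow the tiling in every world.

Conversely, take a model, with Skolem functions $e$ and $v$ for $y$ and $z$. For each $a$, the four formulas
\[
c=v(e(a)),\qquad V(e(a)),\qquad E(v(a)),\qquad c=e(v(a))
\]
agree outside a null set. The first holds on a non-null set, so some world satisfies both the first and the last. Hence $v(e(a))=e(v(a))$. Now fix $a$, and place at $(i,j)$ the tile that $e^i(v^j(a))$ has in the world where the sentence is true. This is a tiling. \qed

\subsection*{Proof of Theorem~\ref{thm:other}}

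\paragraph{Upper bounds.}
View a structure as a classical structure with one sort for individuals and one for worlds, giving each predicate and constant an extra argument for the world.

For preferential structures, the truth condition for $\to$ is first order in $\prec$. So satisfiability reduces to classical satisfiability, which is $\Pi^0_1$. Well-foundedness passes to countable elementary substructures. Hence a sentence has a well-founded model iff some countable structure satisfies its translation and has a well-founded order. This is a $\Sigma^1_2$ condition.

For $\kappa$-structures, the truth condition is first order in the relations $\kappa(w)<\kappa(w')$ and $\kappa(w)<\infty$. A countable elementary substructure that contains a world of rank $0$ is again a $\kappa$-structure. So it suffices to ask for a model with $D$ and $W$ countable, which is a $\Sigma^1_1$ condition.

For possibility structures, add a sort of values, axiomatized as a dense linear order with endpoints $0<1$, and a map from worlds to values. Require that each value below $1$ be exceeded by the value of some world. Translate $\varphi\to\psi$ as follows: either all $\varphi$-worlds have value $0$, or there is a value $r$ such that some $(\varphi\land\psi)$-world has value greater than $r$ and no $(\varphi\land\neg\psi)$-world does. This is the correct truth condition when the value sort is $[0,1]$, and also when it is $\mathbb Q\cap[0,1]$. By the L\"owenheim--Skolem theorem and Cantor's theorem on countable dense orders, a satisfiable translation has a model of the second kind. So satisfiability is $\Pi^0_1$.

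\paragraph{Lower bounds.}
All four classes consist of Barcan structures and realize all plain structures. By Lemma~\ref{lem:translate}, a sentence $\tau$ in normal form without equality is satisfiable iff $\tau^\circ$ is satisfiable in the class. This proves (a).

For a binary predicate $E$ of $\tau$, take a new unary predicate $F=F_E$. Using essentially the comparison formula of \citet{KWW}, put
\[
\mathit{WF}_E\;=\;\forall x\forall y\,\Big(E^\circ(x,y)\Rightarrow\big(\Diamond F(y)\land((F(x)\lor F(y))\to\neg F(y))\big)\Big).
\]
We claim that if a $\kappa$-structure or a well-founded preferential structure $\PL$ satisfies $\mathit{WF}_E$, then $E$ is well founded in $M(\PL)$. Suppose that $E^\circ(a_{i+1},a_i)$ holds for all $i$. The set $\bigcup_i\den{F(a_i)}$ has a minimal world $w$. In a $\kappa$-structure $w$ has finite rank, because $\Diamond F(a_0)$ holds. Choose $i$ such that $w$ satisfies $F(a_i)$. Then $w$ is a minimal world of $\den{F(a_{i+1})\lor F(a_i)}$ that does not satisfy $\neg F(a_i)$. This contradicts $\mathit{WF}_E$.

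Conversely, let $M$ be a countable model of $\tau$. Let $\rho$ map $M$ to the ordinals so that $E(a,b)$ implies $\rho(a)<\rho(b)$. Give the worlds of $\PL(M)$ rank $0$, and let $F$ be empty in them. For each $a$, add a world of rank $\rho(a)$ in which $F=\{a\}$ and all other predicates are empty. Ordering the worlds by rank gives a well-founded preferential model of $\tau^\circ\land\mathit{WF}_E$. If $\rho$ takes values in $\NN$, it also gives a $\kappa$-model. The construction can be carried out for two predicates $E$ at once.

A $\Sigma^1_1$ set has the form $\{n:\exists X\,\alpha(n,X)\}$, where $\alpha$ is arithmetical. Let $\tau_n$ be the conjunction of $\alpha(n,X)$, with $X$ a unary predicate, and the finitely many axioms for the nonnegative part of a discretely ordered ring. Write it relationally, replace equality by a congruence predicate, and put it in normal form. A model of these axioms in which $<$ is well founded is isomorphic to $\NN$, after factoring out the congruence. So $n$ is in the set iff $\tau_n^\circ\land\mathit{WF}_<$ has a $\kappa$-model. This proves (b).

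By the normal form theorem for $\Pi^1_1$ predicates, a $\Sigma^1_2$ set has the form
\[
\{n:\text{ for some $X$, the relation }\{(a,b):\alpha(n,X,a,b)\}\text{ is well founded}\},
\]
where $\alpha$ is arithmetical. Form $\tau_n$ as before, using $\forall x\forall y(E(x,y)\Leftrightarrow\alpha(n,X,x,y))$ in place of $\alpha(n,X)$. Then $n$ is in the set iff $\tau_n^\circ\land\mathit{WF}_<\land\mathit{WF}_E$ has a well-founded preferential model. This proves (c). \qed

\end{document}
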